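# The Price of Mergeability in Origin-Destination Network Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Random Sampling (CRS) has been proposed as a universal sketch for the traffic common to two network nodes. Its state does not depend on packet order, and partial sketches can be merged. We determine what these two properties cost for a basic query: the $p$-th moment of origin-destination traffic after flows are grouped by a key, such as the source address, that takes $n$ values. The error allowed is a small constant times the sum of the $p$-th moments at the two nodes. Shared randomness is free, and the traffic volume and label space are polynomial in $n$.

For every fixed $p>1$ we give space bounds that are tight up to logarithmic factors. Order-independent sketches need $n^{1-1/p}$ bits. Mergeable sketches need $n^{(1-1/p)^2}$ bits for $p\le2$ and $n^{1-3/(2p)}$ bits for $p\ge2$. Sequential streaming needs only $n^{\max(0,1-2/p)}$ bits. For the second moment the three costs are $\sqrt n$, $n^{1/4}$ and polylogarithmic. Simultaneous-message protocols also achieve the streaming cost, so the usual method of proving lower bounds for mergeable sketches cannot detect this gap.

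## 1 Introduction

Network operators often need statistics of the traffic that enters at one node and leaves at another. This origin-destination (OD) traffic has to be recovered from sketches kept separately at the two nodes. Zhao et al. [22] proposed using CRS [16] for all such queries. They proved that it is unbiased for every linear summary statistic, and set the goal of computing any norm on the intersection of two streams. Their experiments also exposed a weak point: the estimate of the second moment stays poor even for large sketches.

For the second moment of individual flows, stable projections remove this weakness [23]. Anomaly detection, however, examines OD traffic grouped by a header field such as the source address [15]. The flows of one source can leave at different nodes, so an OD pair carries only part of that source's volume. On a single link, grouping is free: one feeds source addresses to a second-moment sketch [2]. It is natural to hope that a better universal sketch would make it nearly free on the intersection too.

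We show that this is impossible for any sketch that can be merged, as CRS can. Merging is what allows sketches from line cards, routers and time intervals to be combined into one. With $n$ keys, the space needed for the grouped $p$-th moment is $n^\kappa$ up to logarithmic factors, where $\kappa$ is as follows. Section 2 gives the exact model.

| Kind of sketch | $1<p\le2$ | $p\ge2$ | $p=2$ |
|---|---|---|---|
| Order-independent | $1-1/p$ | $1-1/p$ | $1/2$ |
| **Mergeable** | $(1-1/p)^2$ | $1-3/(2p)$ | $1/4$ |
| Streaming | $0$ | $1-2/p$ | $0$ |

The middle row is our main contribution. It shows that the best order-independent sketch can be improved polynomially without giving up merging, and it says where the improvement ends. For $1<p\le2$, polylogarithmic summaries suffice if they are passed along a line, and also if they are all sent directly to a collector. Polynomial size is necessary if they are merged along a balanced tree.

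Section 2 states the problem and the main theorem. Section 3 constructs the sketches, and Section 4 proves the lower bounds. Section 5 reviews earlier work, and Section 6 concludes.

## 2 Problem Statement

A flow label is a pair $j=(a,\omega)\in[n]\times[N]$, where $a$ is the *key*, $\omega$ is the *suffix*, and $N=n^c$ for a constant integer $c\ge3$. An ingress node and an egress node each see tuples consisting of a label and a positive integer increment. The total volume at each node is at most $N$.

Let $x_j$ and $y_j$ be the sizes of flow $j$ at the two nodes. As in [22], we assume $x_j=y_j$ whenever both are nonzero. Put
$$X_a=\sum_\omega x_{a,\omega},\qquad Y_a=\sum_\omega y_{a,\omega},\qquad W_a=\sum_\omega\min(x_{a,\omega},y_{a,\omega}),$$
$$G=\sum_aW_a^p,\qquad F=\|X\|_p^p+\|Y\|_p^p .$$
From the two sketches we must estimate $G$ within $\pm\varepsilon F$, with probability at least $2/3$.

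Sketches have a hard size limit of $b$ bits. They may use private coins and a free shared random string, which plays the role of the shared permutation in CRS. We consider three kinds, each more restrictive than the one before.

1. A **streaming** sketch reads a node's tuples once, in arbitrary order.
2. A **mergeable** sketch [1] can also combine two states into one. The guarantee must hold when each node's tuples are split among the leaves of an arbitrary binary tree, summarized there, and merged up to the root. The trees and splits do not depend on the coins.
3. An **order-independent** sketch is a mergeable sketch whose state is determined by the flow sizes and the shared string. CRS and linear sketches are of this kind.

Throughout, $p>1$ is fixed, and hidden constants may depend on $p$ and $c$. We write
$$s=\min(p,2),\qquad \alpha=1-\frac{2-1/s}{p},$$
so that $\alpha$ is the exponent in the middle row of the table.

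**Theorem 1.** *Let $\kappa$ be $\max(0,1-2/p)$ for streaming sketches, $\alpha$ for mergeable sketches, and $1-1/p$ for order-independent sketches.*

*(a) For $1/n\le\varepsilon<1$, there is a sketch of each kind with $n^\kappa(\varepsilon^{-1}\log n)^{O(1)}$ bits.*

*(b) There is a constant $\varepsilon_p>0$ such that, for $\varepsilon\le\varepsilon_p$ and large $n$, every sketch of that kind needs $n^\kappa/\log^{O(1)}n$ bits.*

The streaming case of (b) is known. Taking $y=x$ gives ordinary moment estimation, which requires $\Omega(n^{1-2/p})$ bits in one pass for $p>2$ [6]. The other cases are Corollary 1 and Theorems 3 and 4.

## 3 A Mergeable Sketch

We first estimate every $W_a$ up to a small error, and then derive the moment from these estimates. "With high probability" means with failure probability $n^{-C}$, for a constant $C$ as large as we wish.

### 3.1 The Algorithm

The sketch keeps coordinated weighted samples of flows. Once the volume summarized is large, it retains only the samples whose keys look heavy so far. This loses part of the traffic of every key, and the analysis bounds the loss.

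The parameters are an integer $k\ge1$, an additive error $\theta$ and a relative error $\eta\le1/10$. Let $R=\Theta(\eta^{-2}\log n)$ and $\tau=\eta\theta/(C_0\log n)$, where $C_0$ is a large constant. The nodes share independent exponential variables $E_{r,j}$ of mean 1, for $r\in[R]$ and all labels $j$.

**Algorithm 1: Building the sketch**

*State:* the total volume, a CountSketch of the key volumes, and $R$ tables that list the nonzero token counts $Z_{r,j}$.

1. To summarize one tuple with label $j$ and increment $d$, record $d$ in the volume and the CountSketch. For each $r$, draw $Z_{r,j}\sim\mathrm{Poisson}(d/(\tau E_{r,j}))$ with fresh coins.
2. To merge two states, add their volumes, CountSketches and tables.
3. If the merged volume exceeds $k\theta$, keep the $k$ keys with the largest CountSketch estimates. *Discard* every other key by deleting its flows from the tables. The volume and the CountSketch are left unchanged.

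A streaming update is a merge with the summary of one tuple.

**Algorithm 2: Estimating the OD volume of key $a$**

1. Let $Z$ and $Z'$ be the final token counts at the two nodes.
2. For each $r$, let $M_r=\max_{j}\tau\min(Z_{r,j},Z'_{r,j})$, where $j$ ranges over the labels with key $a$.
3. Output $\widehat W_a=\ln2\cdot\operatorname{median}_rM_r$.

### 3.2 Implementation Details

CountSketch [7] is linear and uses $O(k\log n)$ counters. For a fixed vector $V$ of polynomial dimension, with high probability it estimates every coordinate within $\|V_{-k}\|_2/\sqrt k$. Here $V_{-k}$ is $V$ without its $k$ largest entries. The remaining entries are at most $k^{-1/s}\|V\|_s$, which implies
$$\|V_{-k}\|_2/\sqrt k\le k^{-1/s}\|V\|_s. \tag{1}$$

We will rescale the input, so we allow $\eta$, $\theta$ and the increments to be reals between $n^{-O(1)}$ and $n^{O(1)}$. With high probability all exponential variables also lie in such a range. Truncating and rounding multipliers to $O(\log n)$ bits then causes an arbitrarily small inverse-polynomial error, which we ignore.

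Each table is capped at $O(k\eta^{-1}\log^2n)$ entries of $O(\log n)$ bits. A state that exceeds a cap becomes a permanent failure state. The size is therefore always $k(\eta^{-1}\log n)^{O(1)}$ bits.

### 3.3 Accuracy of the Sketch

**Theorem 2.** *Suppose that $X$ satisfies*
$$k\ge\left(\frac{\|X\|_s}{\theta}\right)^s\qquad\text{and}\qquad k\ge\left(\frac{\|X\|_1}{\theta}\right)^{1-1/s}\frac{\|X\|_s}{\theta}, \tag{2}$$
*and likewise $Y$. For any merge trees, with high probability,*
$$|\widehat W_a-W_a|\le3\eta W_a+7\theta\quad\text{for all }a.$$
*If the tuples are read sequentially, the first condition in (2) suffices.*

*Proof.* Regard each tuple as a leaf, so that each tree has at most $2N$ vertices. Let $X^v$ be the vector of key volumes below vertex $v$. Condition on the CountSketch meeting the error bound (1) at every vertex.

Call a tuple *live* at $v$ if it lies below $v$ and its key is not discarded anywhere on the path up to and including $v$. Liveness depends on the CountSketch, but not on the tokens or the $E_{r,j}$.

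*The caps are respected.* The live volume at an internal vertex is at most $k\theta$. This is clear if step 3 does not apply. Otherwise at most $k$ keys are live, and their volume is at most $k^{1-1/s}\|X\|_s\le k\theta$.

A flow of live volume $\lambda\tau>0$ appears in a given table with probability at most
$$\int_0^\infty\min(1,\lambda/u)e^{-u}\,du\le\lambda\bigl(2+\max(0,\ln(1/\lambda))\bigr)=O(\lambda\log n).$$
These events are independent across flows, and their probabilities sum to $O(k\eta^{-1}\log^2n)$. A Chernoff bound and a union bound show that, with high probability, no table overflows.

*Each key loses volume at most $3\theta$.* Suppose key $a$ is discarded at $v$. One of the $k$ retained keys has volume at most $k^{-1/s}\|X^v\|_s$, and its estimate is at least that of $a$. By (1),
$$X_a^v\le3k^{-1/s}\|X^v\|_s.$$

Let $v_1,\dots,v_K$ be the topmost vertices at which $a$ is discarded. Their subtrees are disjoint, so $\sum_i\|X^{v_i}\|_s^s\le\|X\|_s^s$. By Hölder's inequality, the volume lost is at most
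$$3k^{-1/s}\sum_i\|X^{v_i}\|_s\le3k^{-1/s}K^{1-1/s}\|X\|_s.$$
Each $v_i$ has volume above $k\theta$, so $K\le\|X\|_1/(k\theta)$. The second condition in (2) now bounds the loss by $3\theta$. In a sequential stream the internal vertices form a path, so $K\le1$ and the first condition gives the same bound.

*The estimate is accurate.* Let $x',y'$ be the live flow sizes at the roots, and define $W'_a$ from them. Then $W_a-6\theta\le W'_a\le W_a$. Poisson tail bounds give, with high probability,
$$\left|\tau Z_{r,j}-x'_j/E_{r,j}\right|\le\eta x'_j/E_{r,j}+\theta \tag{3}$$
for all $r$ and $j$, and similarly at the egress.

The maximum of $\min(x'_j,y'_j)/E_{r,j}$ over the labels with key $a$ is distributed as $W'_a/E$, where $E$ is exponential. With high probability, the median of $R$ independent copies is $(1\pm\eta)W'_a/\ln2$. Hence $\widehat W_a=(1\pm3\eta)W'_a\pm\theta$. ∎

**Corollary 1.** *Theorem 1(a) holds.*

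*Proof.* Assume $F>0$. Let $S=F^{1/p}$, and let $\eta$ be a small constant multiple of $\varepsilon$. Suppose first that we know some $\theta=\Theta(\eta S)$.

Multiply the increments of key $a$ by $\beta_a^{-1/p}$, where the $\beta_a$ are shared independent exponentials. Mark scaled quantities with a tilde. Then $\max_a\widetilde W_a$ is distributed as $(G/E)^{1/p}$.

We have $\mathrm E\,\beta_a^{-1/p}=O(1)$ and $\mathrm E[\beta_a^{-s/p};\,\beta_a\ge n^{-3}]=O(\log n)$. By Hölder's and Markov's inequalities, with probability $1-O(\eta)$,
$$\|\widetilde X\|_1=O(\eta^{-1}n^{1-1/p}S),\qquad \|\widetilde X\|_s^s=O(\eta^{-1}n^{1-s/p}S^s\log n),$$
and likewise for $\widetilde Y$. Up to factors $(\eta^{-1}\log n)^{O(1)}$, the two conditions in (2) become
$$k\ge n^{1-s/p},\qquad k\ge n^{(1-1/p)(1-1/s)+1/s-1/p}=n^\alpha .$$
The first exponent equals $\max(0,1-2/p)$, which is at most $\alpha$.

Take the median of $\max_a\widehat W_a$ over $O(\eta^{-2})$ independent copies of this construction. With probability at least $0.9$ it equals
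$$(1\pm O(\eta))(G/\ln2)^{1/p}\pm O(\eta S).$$
Since $G\le F$, this determines $G$ within $O(\eta)F$.

To find $\theta$, run the construction for all $O(\log n)$ relevant powers of two. Choose among them using an independent linear sketch that approximates $\|X\|_p$ and $\|Y\|_p$ within a factor of two. Such a sketch takes $n^{\max(0,1-2/p)}\log^{O(1)}n$ bits [4, 11]. This proves the streaming and mergeable bounds.

For the order-independent bound, discard nothing, and replace table $r$ by a CountSketch of the vector $(\widetilde x_j/E_{r,j})_j$. Since $\mathrm E\min(1,\lambda^2/E^2)\le2\lambda$, with high probability
$$\sum_j\min\Bigl(1,\bigl(\widetilde x_j/(\theta E_{r,j})\bigr)^2\Bigr)=O(\|\widetilde X\|_1/\theta+\log n).$$
If $k$ exceeds this sum, then at most $k$ entries exceed $\theta$, and the rest have squared norm at most $k\theta^2$. Every entry is then estimated within $\theta$, which replaces (3). The resulting sketch is linear, and $k=n^{1-1/p}(\eta^{-1}\log n)^{O(1)}$ suffices. ∎

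**Remark 1.** The streaming bound also holds when any number of parties each store their share of the tuples and send one message directly to the estimator. Party $\ell$ sorts its keys by decreasing volume, and sends tokens for the longest prefix of total volume at most $k\theta$. An omitted key satisfies $(X^\ell_a)^{s-1}k\theta\le\|X^\ell\|_s^s$. Since $1/(s-1)\ge1$, the total loss of a key is at most $(\|X\|_s^s/(k\theta))^{1/(s-1)}$. This is at most $\theta$ under the first condition in (2), and the rest of the proof is unchanged.

## 4 Lower Bounds

In this section all increments are 1, and we call tuples *packets*. Each leaf reads its packets in sorted order.

Each proof gives two input distributions that a correct sketch distinguishes with advantage at least $1/4$. We fix all coins so as to preserve that advantage, and then bound the advantage of a deterministic sketch. We use the standard inequalities
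$$\mathrm{TV}(P,Q)\le\|\sqrt P-\sqrt Q\|_2\le\sqrt{D(P\|Q)}, \tag{4}$$
where TV is total variation distance and $D$ is relative entropy in nats.

A *pattern* is a finite multiset of packets, each assigned to a leaf. Our first lemma says that a small state barely reacts to one extra pattern if many similar ones are present.

**Lemma 1.** *Let the input be the union of $\mathrm{Poisson}(\lambda)$ independent patterns with law $\mathcal D$, and of other packets independent of these. Let $P$ be the law of a $b$-bit function of the input, with $b\ge1$. Let $P^\xi$ be its law when the pattern $\xi$ is added. Then*
$$\mathrm E_{\xi\sim\mathcal D}\,D(P^\xi\|P)\le2b/\lambda.$$

*Proof.* Let $M$ be the value of the function when a random $\xi$ is added, and let $P^+$ be its law. The left side equals $I(\xi;M)+D(P^+\|P)$.

Let $Q$ be the Poisson count. Given $Q$, the value $M$ is symmetric in $Q+1$ independent patterns. Their mutual informations with $M$ are equal and sum to at most $b$. As $Q$ is independent of $\xi$,
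$$I(\xi;M)\le I(\xi;M\mid Q)\le\mathrm E\frac b{Q+1}\le\frac b\lambda.$$
By data processing, $D(P^+\|P)$ is at most the $\chi^2$ divergence of the law of $Q+1$ from the law of $Q$. This divergence is $\mathrm E(Q/\lambda-1)^2=1/\lambda$. ∎

Both hard instances plant $f=\lceil n^{1/p}\rceil$ flows with labels $e_i=(A,\omega_i)$. The key $A$ and the suffixes $\omega_1,\dots,\omega_f$ are uniform and independent.

### 4.1 Order-Independent Sketches

**Theorem 3.** *For a small enough constant $\varepsilon$, an order-independent sketch needs $\Omega(n^{1-1/p})$ bits.*

*Proof.* Choose $z\in\{0,1\}^f$ uniformly. The egress sees one packet of each $e_i$ with $z_i=1$. The ingress sees a background of $\mathrm{Poisson}(n)$ packets with uniform labels. In case 1 it also sees the packets $e_i$ with $z_i=1$. In case 0 it sees those with $z_i=0$ instead.

With probability at least $0.98$, all suffixes are distinct, $|z|\ge f/3$ and $F=O(n)$. Then the input is valid, and $G$ is $|z|^p$ in case 1 and $0$ in case 0. So a correct sketch has advantage at least $1/4$.

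Fix the labels $e_i$. Let $P_z$ be the law of the ingress state when the packets indicated by $z$ are added to the background, and put $g(z)=\sqrt{P_z}$. Let $z^{(i)}$ be $z$ with bit $i$ flipped. By order independence, the planted packets other than $e_i$ may be inserted last. Data processing and (4) therefore give
$$\|g(z)-g(z^{(i)})\|_2^2\le D(P^{e_i}\|P),$$
where $P$ is the law under the background alone.

For the complement $\bar z$ of $z$, Enflo's inequality [9] states that
$$\mathrm E\|g(z)-g(\bar z)\|_2^2\le\sum_i\mathrm E\|g(z)-g(z^{(i)})\|_2^2.$$
Indeed, in Fourier terms the two sides are $4\sum_{|J|\text{ odd}}\|\hat g(J)\|^2$ and $4\sum_J|J|\,\|\hat g(J)\|^2$.

Now average over the labels and apply Lemma 1. The advantage is at most $\sqrt{2bf/n}$, even for an estimator that knows $z$ and all the labels $e_i$. Hence $b\ge n/(32f)$. ∎

### 4.2 Flows That Look Alike

For mergeable sketches we can only show that each packet of a planted flow is usually forgotten. We therefore need flows for which a few remembered packets say nothing about the OD volume.

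**Lemma 2.** *Let $t\ge2$ and $T=4t^2$. There are distributions $\mu_0,\mu_1$ on pairs $(z,z')\in\{0,1\}^T\times\{0,1\}^T$ with the following properties.*

1. *Always $|z|=|z'|$, or one of the two strings is zero.*
2. *The marginal laws of $z$ and $z'$ under $\mu_0$ and $\mu_1$ are all the same, and are invariant under permuting coordinates. Their mean weight $\bar x$ lies in $[1/2,T]$.*
3. *Any $t$ of the $2T$ bits have the same joint law under $\mu_0$ and $\mu_1$.*
4. *The means $\bar w_h=\mathrm E_{\mu_h}\min(|z|,|z'|)$ satisfy $\bar w_1-\bar w_0\ge\bar x/2$.*

*Proof.* We start with the degree bound used by Nisan and Szegedy [17]. Let $q$ be a polynomial with $q(0)=0$ and $|q(d)-1|\le1/2$ for all $d\in[T]$. Let $B=\max_{[0,T]}|q'|$, so $B\ge1/2$. The range of $q$ on $[0,T]$ has length at most $3/2+B$. Markov's inequality for polynomials gives $B\le(\deg q)^2(3/2+B)/T$, and hence $\deg q\ge t$.

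So on $[T]$, the constant 1 is at sup-norm distance at least $1/2$ from the span of $d,d^2,\dots,d^{t-1}$. By duality there is $\nu:[T]\to\mathbb R$ with
$$\sum_d|\nu(d)|=1,\qquad\sum_d\nu(d)\ge\tfrac12,\qquad\sum_d\nu(d)d^r=0\quad(1\le r<t).$$

Put $L=\sum_d|\nu(d)|/d$, and draw $d$ with probability $|\nu(d)|/(Ld)$. Under $\mu_1$, the weights $(|z|,|z'|)$ are equally likely to be

- $(d,d)$ or $(0,0)$, if $\nu(d)>0$;
- $(d,0)$ or $(0,d)$, if $\nu(d)<0$.

Under $\mu_0$ the two cases are exchanged. Given their weights, the strings are uniform and independent.

Properties 1 and 2 are immediate, with $\bar x=1/(2L)$. Property 4 holds because $\bar w_1-\bar w_0=\bar x\sum_d\nu(d)$.

For $i,j\ge1$, the two means of $|z|^i|z'|^j$ differ by $\bar x\sum_d\nu(d)d^{i+j-1}$, which vanishes when $i+j\le t$. With property 2, this shows that all polynomials of degree at most $t$ in the weights have equal means. Given the weights, the probability that a specified set of at most $t$ bits is all ones is such a polynomial. Property 3 follows. ∎

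### 4.3 Mergeable Sketches

**Theorem 4.** *For a small enough constant $\varepsilon$ and large $n$, a mergeable sketch needs more than $n^\alpha/\log^{12}n$ bits. This holds even if both merge trees are complete binary trees known in advance, and each vertex has its own rule and unlimited working memory.*

*Proof.* Suppose $1\le b\le n^\alpha/\log^{12}n$. Choose powers of two
$$t\in[2\log_2n,\,4\log_2n),\qquad\Lambda\in[ft^4,\,2ft^4),\qquad K\in[f^{1-1/s},\,2f^{1-1/s}).$$
Take $T$, $\mu_h$ and $\bar x$ from Lemma 2, and set
$$\delta=\frac1{250t},\qquad\rho=\frac{f\bar x}{\Lambda}\le\frac4{t^2}.$$
Note that $f^{2-1/s}/n=\Theta(n^{-\alpha})$.

Each node uses a complete binary tree with $\Lambda$ leaves. Divide it into $K$ subtrees, called *blocks*, with $m=\Lambda/K$ leaves each. Group the blocks into $T$ equal *segments*. This is possible because $T\le K\le\Lambda$ for large $n$.

**Step 1: the two distributions.** In case $h\in\{0,1\}$, each planted flow $e_i$ independently draws $(z,z')\sim\mu_h$. It also picks an independent uniform leaf in each segment of each tree. We call these $2T$ leaves its *slots*. The flow has one packet in its $r$-th ingress slot if $z_r=1$, and one in its $r$-th egress slot if $z'_r=1$.

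Each tree independently receives a background with two parts.

- *Singles.* There are $\mathrm{Poisson}(n)$ packets with uniform labels at uniform leaves.
- *Decoys.* Let $u$ be a vertex in a block, with $m_u$ leaves below it. A pattern with law $\mathcal D_u$ picks one uniform key. At each leaf below $u$ it independently places $\mathrm{Poisson}(\rho)$ packets with that key and independent uniform suffixes. Attach to $u$ a Poisson number of independent such patterns, with mean
$$\lambda_u=\frac{n}{t\Lambda m_u^{p-1}}.$$

The backgrounds of different blocks are independent.

**Step 2: a correct sketch distinguishes the cases.** The background volume of a given key is compound Poisson. It has jumps of size 1 at rate 1. For each of the at most $t$ values $m'=1,2,4,\dots,m$, it has jumps with law $\mathrm{Poisson}(\rho m')$ at rate $1/(t\,(m')^p)$. The first and $p$-th moments of this jump measure are $O(1)$.

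Rosenthal's inequality [20] states that independent nonnegative variables satisfy $\mathrm E(\sum V_i)^p=O(\sum\mathrm EV_i^p+(\sum\mathrm EV_i)^p)$. It follows that the background volume of each key has $p$-th moment $O(1)$. So the background has expected volume $O(n)$, and the expected $p$-th moment of its key volumes is $O(n)$.

With probability $1-o(1)$, each node's volume is at most $N$ and all independently drawn suffixes are distinct. The input is then valid, and only planted flows are common to both nodes.

The planted volumes have standard deviation at most $T\sqrt f=o(f)$. So with probability at least $0.98$, case $h$ gives a valid input with
$$F=O((f\bar x)^p),\qquad G=(f\bar w_h\pm o(f))^p.$$
Since $\bar w_1^p-\bar w_0^p\ge(\bar x/2)^p$, a correct sketch with small enough $\varepsilon$ has advantage at least $1/4$.

Fix its coins. We will show that its advantage is $o(1)$. Steps 3 and 4 concern one tree and apply to each. For a leaf $\ell$ and a pattern $\xi$, let $P_\ell^\xi$ be the law, over the background, of the state at the root of the block containing $\ell$ when $\xi$ is added.

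**Step 3: a block seldom notices a lone packet.** Write $(e,\ell)$ for a packet with label $e$ at leaf $\ell$, and define
$$\gamma(e)=\frac1\Lambda\sum_\ell\mathrm{TV}\bigl(P_\ell^{(e,\ell)},P_\ell^\emptyset\bigr).$$
A block has $\mathrm{Poisson}(n/K)$ singles. By Lemma 1, (4) and Jensen's inequality, a uniform label satisfies $\mathrm E\,\gamma(e)^2\le2bK/n$. Therefore
$$\Pr\Bigl[\max_i\gamma(e_i)>\delta\Bigr]\le\frac{2bfK}{n\delta^2}=O(bt^2/n^\alpha)=o(1). \tag{5}$$

**Step 4: a block seldom notices the planted key.** For a pattern $\xi$, define
$$\Delta_\xi(\ell)=\max_\zeta\mathrm{TV}\bigl(P_\ell^{\xi+\zeta},P_\ell^\zeta\bigr),\qquad\bar\Delta_\xi=\frac1\Lambda\sum_\ell\Delta_\xi(\ell).$$
Here $\zeta$ is either empty or a single packet at $\ell$, with any label. In particular, $\zeta$ may carry the planted key.

For now, let $\xi$ consist of $\mathrm{Poisson}(f)$ independent planted flows with key $A$. By property 2 of Lemma 2, its law in one tree does not depend on which flows use $\mu_0$ and which use $\mu_1$. A flow has at most one packet in each segment. So within a segment, $\xi$ puts independent $\mathrm{Poisson}(\rho)$ numbers of packets at the leaves, with independent suffixes. This has two consequences:

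- The part $\xi_u$ below a vertex $u$ of a block has law $\mathcal D_u$.
- Given $A$, the parts in different blocks of one segment are independent.

Fix $\ell$. Partition the other leaves of its block into subtrees, whose roots form a set $\mathcal S$. For $p<2$, use the siblings of the vertices on the path from $\ell$ up to, but excluding, the block root. For $p\ge2$, use the individual leaves. In both cases,
$$\sum_{u\in\mathcal S}m_u^{p-1}=O(m^{s-1}).$$

Let $\mathcal B$ be the whole background except the decoys attached to vertices of $\mathcal S$. Given $\mathcal B$ and the added packets, the states at the vertices of $\mathcal S$ are independent. Let $D_u(\xi_u)$ be the relative entropy of the state at $u$ with $\xi_u$ added from the state without it, conditioned on $\mathcal B$ and then averaged over $\mathcal B$. Lemma 1, applied for each value of $\mathcal B$, gives $\mathrm ED_u(\xi_u)\le2b/\lambda_u$.

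Suppose $\xi$ has no packet at $\ell$. With or without $\xi$, the state at the block root is then the same function of $\mathcal B$, $\zeta$ and the states at $\mathcal S$. Those states do not depend on $\zeta$. Data processing and (4) therefore give, for every $\xi$,
$$\Delta_\xi(\ell)\le\mathbf 1\{\xi\text{ has a packet at }\ell\}+\Bigl(\sum_{u\in\mathcal S}D_u(\xi_u)\Bigr)^{1/2}.$$
Moreover,
$$\sum_{u\in\mathcal S}\frac{2b}{\lambda_u}=O\Bigl(\frac{bt\Lambda m^{s-1}}n\Bigr)=O(bt^9/n^\alpha)=O(t^{-3}).$$
Hence $\mathrm E\bar\Delta_\xi\le\rho+O(t^{-3/2})=o(\delta)$. Call the key $A$ *good* if $\mathrm E[\bar\Delta_\xi\mid A]\le\delta$ in both trees. By Markov's inequality, $A$ is good with probability $1-o(1)$.

Given $A$, the average of $\Delta_\xi$ over a segment is an average of $K/T$ independent variables in $[0,1]$, one for each block. For a good key, Hoeffding's inequality and a union bound over the segments give
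$$\Pr[\bar\Delta_\xi>2\delta\mid A]\le Te^{-2\delta^2K/T}.$$
This is smaller than any inverse polynomial, because $K=n^{\Omega(1)}$. The number of flows equals $f-1$ with probability $\Omega(f^{-1/2})$. Conditioning on that event, we obtain for large $n$:
$$\Pr[\bar\Delta_\xi>2\delta\mid A]\le n^{-2}\quad\text{if $A$ is good and $\xi$ consists of exactly $f-1$ flows.} \tag{6}$$

**Step 5: changing one flow at a time.** Let $\mathcal G$ be the event that $A$ is good and that $\gamma(e_i)\le\delta$ for every $i$ in both trees. It depends only on the planted labels. By (5) and Step 4, it has probability $1-o(1)$.

In hybrid $i$, the first $i$ flows use $\mu_1$ and the others use $\mu_0$. We compare, in hybrids $i-1$ and $i$, the probability that $\mathcal G$ holds and the sketch answers "case 1".

Condition on all planted labels and on the packets $\xi$ of the flows other than $i$. These have the same law in both hybrids. By (6), the probability that $\mathcal G$ holds but $\bar\Delta_\xi>2\delta$ in some tree is at most $2n^{-2}$. So assume that $\mathcal G$ holds and that $\bar\Delta_\xi\le2\delta$ in both trees.

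The $2T$ slots of flow $i$ lie in distinct blocks. Given their positions and bits, the states at all block roots are independent. A block with a slot at $\ell$ has law $Q_0=P_\ell^\xi$ or $Q_1=P_\ell^{\xi+(e_i,\ell)}$, according to the slot's bit. By the triangle inequality,
$$\pi_\ell:=\mathrm{TV}(Q_0,Q_1)\le\mathrm{TV}\bigl(P_\ell^{(e_i,\ell)},P_\ell^\emptyset\bigr)+2\Delta_\xi(\ell).$$
So the average of $\pi_\ell$ over the leaves of each tree is at most $5\delta$.

The laws $Q_0$ and $Q_1$ have a common part of mass $1-\pi_\ell$. We can therefore generate the block's state by tossing an independent coin, and *reading* the slot's bit only with probability $\pi_\ell$. The slot positions and these coins are independent of the bits. Thus the set of bits read is independent of their values. By property 3 of Lemma 2, if at most $t$ bits are read, the block states have the same joint law in the two hybrids. The sketch's answer is a function of these states.

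Different slots are read independently. Each tree has one uniform slot per segment, so the probabilities of being read sum to at most $2T\cdot5\delta=0.16\,t$. The probability of reading $t$ or more bits is at most
$$\frac{(0.16\,t)^t}{t!}\le(0.16\,e)^t\le2^{-t}\le n^{-2}.$$

Consecutive hybrids therefore differ by at most $3n^{-2}$. The total advantage is at most $\Pr[\text{not }\mathcal G]+3fn^{-2}=o(1)$, which contradicts Step 2. ∎

**Remark 2.** The difficulty does not come from a small value of $G$. Add to both nodes one fixed flow of size $\lceil f\bar x\rceil$ at a fixed leaf. This only changes that leaf's rule, so Steps 3–5 still apply. In Step 2 we now have $G=\Theta(F)$ in both cases, with the same gap. Theorem 4 therefore also holds for small constant relative error, under the promise that $G\ge c_pF$ for a suitable constant $c_p>0$.

## 5 Related Work

CRS is due to Li, Church and Hastie [16], and was adapted to OD traffic in [22]. For ungrouped flows, the OD moment equals $(\|x\|_p^p+\|y\|_p^p-\|x-y\|_p^p)/2$, so linear sketches can estimate it [23]. This identity fails for key volumes, because the two nodes may share only part of a key's traffic. Pagh, Stöckel and Woodruff [18] proved lower bounds for summarizing intersection size. Their bounds grow as the overlap or the error shrinks. Ours are polynomial when the error and the OD share of the moment are both constant.

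Grouped moments are related to cascaded norms. Jayram and Woodruff [12] proved an $\Omega(n^{1-1/p})$ bound for the $\ell_p$ norm of the row $\ell_1$ norms of a matrix, in streams with deletions. Theorem 3 obtains the same exponent from order independence, without deletions. Keeping flow summaries only for keys that currently look heavy is also the idea behind correlated heavy hitters [14]. Section 3 combines that idea with CountSketch [7] and exponential scaling [3, 4, 8]. What is new there is the bound on the volume lost over an arbitrary merge tree.

Mergeable summaries were formalized by Agarwal et al. [1]. Feldman et al. [10] showed that deterministic streaming algorithms for total symmetric functions can be made mergeable, and gave counterexamples for promise problems. Natural gaps between streaming and linear or mergeable sketches are known for triangle counting [13] and principal component analysis [19]. All of these lower bounds apply to parties that send simultaneous messages to a referee. By Remark 1, no lower bound on the message size in that model can give Theorem 4. We know of no earlier published tight bound for a problem that is polylogarithmic both for streaming and for simultaneous messages, yet polynomial for mergeable sketches.

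Lemma 1 is a Poisson form of the direct-sum argument of information complexity [5]. Lemma 2 uses moment matching through polynomial duality, as in lower bounds for distribution estimation [21], together with the degree bound from [17].

## 6 Conclusions

We determined, up to logarithmic factors, the space needed for grouped moments of OD traffic for every fixed $p>1$, with error measured against the moments at the two nodes. For the second moment, an order-independent sketch such as CRS needs about $\sqrt n$ bits. Allowing the state to depend on the order of merges reduces this to $n^{1/4}$. Any further polynomial saving requires giving up general mergeability.

These are asymptotic worst-case bounds on space. We have not optimized the logarithmic factors, the dependence on $\varepsilon$, or the update time. The instance in Theorem 4 uses flows of $O(\log^2n)$ packets, and the proof leaves open the exact cost when every flow has a single packet.
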